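\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof and a Sharp Condition for the\\ Finite Convergence of Exchange Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exchange policy optimization (EPO) solves safe reinforcement learning problems with infinitely many constraints by adding one violated constraint at a time and discarding those with zero multipliers. Its main convergence theorem, stated by Zhang, Yang, Wang, Zhang and Li, has two assertions. First, EPO stops if the $k$-th Lagrangian has some curvature $\mu_k>0$ around the $k$-th step. Second, if $\mu_k\ge\mu>0$ and the constraints are $L$-Lipschitz, it reaches tolerance $\eta$ within $2L^2(J_{\max}-J^\star)/(\mu\eta^2)$ iterations. We give a single argument of a few lines, with no lemmas, that proves the iteration bound exactly as stated and proves termination whenever the $\mu_k$ are not summable. The first assertion cannot be proved in its stated generality, because it is false. For every positive summable sequence $(\mu_k)$ we construct a convex problem that meets all of its hypotheses and on which EPO never stops, however violated constraints are selected. Our termination condition is therefore the weakest possible condition on the $\mu_k$.
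\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) seeks a policy of high return among those whose expected costs stay within given budgets. When there is one budget for each point of a compact set, such as each location in a region, the problem is called semi-infinite safe RL (SI-safe RL). A solver can handle only finitely many constraints at once, so it must decide which ones to keep.

\citet{epo} proposed exchange policy optimization (EPO) for this purpose. Their main result is the finite-convergence theorem in their Section 3.2. Under four hypotheses, recalled below as Assumption~\ref{ass}, it asserts the following.
\begin{enumerate}
\item[(I)] EPO stops after finitely many iterations.
\item[(II)] If moreover the curvature constants satisfy $\inf_k\mu_k=\mu>0$, and all constraints are $L$-Lipschitz in the policy parameter, then the number of iterations is at most $2L^2(J_{\max}-J^\star)/(\mu\eta^2)$.
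\end{enumerate}
Their proof introduces four families of Taylor remainders and three lemmas. It then argues for (I) by contradiction along a subsequence, and gives a separate argument for (II).

This paper shortens the proof and determines how much of the statement is true. Its contributions are as follows.
\begin{itemize}
\item We obtain termination and the iteration bound together from one telescoping sum (Theorem~\ref{thm:main}). This gives (II) at full strength. It gives (I), with no Lipschitz condition, provided that the $\mu_k$ are not summable. The proof needs no remainder identities, subsequences, estimates on multipliers or upper bounds on Hessians.
\item We show that (I) is false as stated, and that our proviso cannot be weakened (Theorem~\ref{thm:counter}). Every positive summable sequence $(\mu_k)$ occurs in an infinite run that satisfies Assumption~\ref{ass}. The proviso is the only respect in which we prove less than was claimed.
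\end{itemize}

Section~2 discusses earlier work and what we take from it. Section~3 recalls the model and the algorithm and gives the proof. Section~4 contains the counterexample, and Section~5 concludes.

\section{Related Work}

Markov decision processes with infinitely many constraints were studied by \citet{zhang2024}. EPO brings to this setting the exchange method of \citet{zwl} for convex semi-infinite programming, whose analysis relies on strict convexity of the objective or of the constraints.

The question of when old constraints may be discarded is much older. \citet{topkis} showed that, under a concavity condition on the objective, cutting-plane methods may drop inactive constraints after every subproblem. \citet{eaves} developed a general theory of such methods, and \citet{bf} treated semi-infinite programs. A recent proof for strictly convex objectives and convex constraints, by nested subsequences, is given by \citet[Lemmas 3.3 and 3.4]{schmid}. \citet{oustry} use duality to obtain rates for strongly convex objectives and linear constraints. These last two results assume a convex problem, which Assumption~\ref{ass} does not.

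The principle behind our proof belongs to this literature: a violated constraint forces a long step, and curvature turns a long step into a definite change in the objective. Both estimates also occur in \citet{epo}. The curvature estimate appears within the proof of their third lemma, and they combine it with the Lipschitz form of the step estimate to obtain (II). For (II) taken alone, our argument is thus a condensed form of theirs. The simplification is that uniform continuity makes the same sum yield termination, so that the rest of their proof, which is most of it, can be removed. We reprove everything we use.

\citet{harwood} gave a counterexample to a different convergence claim in semi-infinite programming, in which the failure comes from an inexact search for violated constraints. In our example the search is exact and the failure comes from deletion. We know of no earlier counterexample to (I).

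\section{SI-safe RL Model and Exchange Policy Optimization Method}

Consider a Markov decision process with discount factor $\gamma\in(0,1)$, reward $r$, and a cost $c_y$ with budget $u_y$ for each $y$ in a compact set $Y\subset\mathbb R^d$. For policies $\pi_\theta$ with $\theta\in\mathbb R^p$, write
\[
J(\theta)=\mathbb E_{\pi_\theta}\sum_{n\ge0}\gamma^n r(s_n,a_n),\qquad
g(\theta,y)=\mathbb E_{\pi_\theta}\sum_{n\ge0}\gamma^n c_y(s_n,a_n)-u_y .
\]
For $E\subseteq Y$, define the problem
\[
P(E):\qquad \max_\theta\ J(\theta)\quad\text{subject to}\quad g(\theta,y)\le0\ \text{ for all }y\in E .
\]
The SI-safe RL problem is $P(Y)$. Its optimal value is $J^\star$, and $J_{\max}$ is the optimal value without constraints.

We keep the standing conventions of \citet{epo}. The functions $J$ and $g(\cdot,y)$ are continuously differentiable, and $g$ is jointly continuous. The value $J^\star$ is finite, and the policy class is rich enough that restricting to it does not change this value.

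\subsection{Algorithm Description}

Fix a tolerance $\eta>0$ and a finite set $E_0\subseteq Y$. Let $\theta_0$ solve $P(E_0)$, with Lagrange multipliers $v_0$. For $k=0,1,\dots$, EPO performs the following steps.
\begin{enumerate}
\item Choose any $y_{k+1}\in Y$ with $g(\theta_k,y_{k+1})>\eta$. If there is none, stop and return $\theta_k$.
\item Let $\theta_{k+1}$ solve $P(E_k\cup\{y_{k+1}\})$, with multipliers $v_{k+1}$.
\item Keep $E_{k+1}=\{y\in E_k\cup\{y_{k+1}\}:v_{k+1}(y)>0\}$.
\end{enumerate}
An \emph{iteration} is one pass through all three steps, and a \emph{run} is any sequence generated in this way. The $k$-th Lagrangian is
\[
L_k(\theta)=-J(\theta)+\sum_{y\in E_k}v_k(y)\,g(\theta,y).
\]
Step 3 removes only zero multipliers, so the Karush--Kuhn--Tucker conditions of the subproblem give
\begin{equation}\label{eq:kkt}
v_k\ge0,\qquad \nabla L_k(\theta_k)=0,\qquad L_k(\theta_k)=-J(\theta_k).
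\end{equation}

\subsection{Convergence Analysis}

The hypotheses of \citet{epo} are the following.

\begin{assumption}\label{ass}
Along the run:
\begin{enumerate}
\item[\textup{(A1)}] $\theta_k$ solves $P(E_k)$;
\item[\textup{(A2)}] the iterates $\theta_k$ lie in a bounded set;
\item[\textup{(A3)}] $L_k$ is $C^2$, and $\nabla^2L_k\succeq\mu_kI$ on a convex neighborhood $\mathcal N(\theta_k)$ of $\theta_k$, where $\mu_k>0$;
\item[\textup{(A4)}] $\theta_{k+1}\in\mathcal N(\theta_k)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is $\rho>0$ such that, for every $K$ for which the run completes at least $K$ iterations,
\begin{equation}\label{eq:budget}
\sum_{k=0}^{K-1}\mu_k\le\frac{2}{\rho^2}\bigl(J(\theta_0)-J^\star\bigr).
\end{equation}
If every $g(\cdot,y)$ is $L$-Lipschitz, one may take $\rho=\eta/L$. Consequently:
\begin{enumerate}
\item[\textup{(a)}] A run can be infinite only if $\sum_k\mu_k<\infty$. In particular, EPO stops if $\inf_k\mu_k>0$.
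\item[\textup{(b)}] If $\inf_k\mu_k=\mu>0$ and every $g(\cdot,y)$ is $L$-Lipschitz, the number of iterations satisfies
\[
K\le\frac{2L^2}{\mu\eta^2}\,(J_{\max}-J^\star).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 give $g(\theta_k,y_{k+1})>\eta$ and $g(\theta_{k+1},y_{k+1})\le0$. By (A2) the iterates lie in a closed ball $B$, and $g$ is uniformly continuous on $B\times Y$. Hence $\|\theta_{k+1}-\theta_k\|\ge\rho$ for some $\rho>0$ independent of $k$. In the Lipschitz case this holds with $\rho=\eta/L$.

Since $\theta_{k+1}$ satisfies the constraints in $E_k$, we have $L_k(\theta_{k+1})\le-J(\theta_{k+1})$. By (A3) and (A4), $\nabla^2L_k\succeq\mu_kI$ on the segment from $\theta_k$ to $\theta_{k+1}$. So \eqref{eq:kkt} and Taylor's theorem give
\[
J(\theta_k)-J(\theta_{k+1})\ \ge\ L_k(\theta_{k+1})-L_k(\theta_k)\ \ge\ \frac{\mu_k}{2}\|\theta_{k+1}-\theta_k\|^2\ \ge\ \frac{\mu_k\rho^2}{2}.
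\]
Sum over $k<K$. By (A1), $J(\theta_K)\ge J^\star$, because $P(E_K)$ is a relaxation of $P(Y)$. This proves \eqref{eq:budget}. Letting $K\to\infty$ gives (a), and $J(\theta_0)\le J_{\max}$ gives (b).
\end{proof}

\begin{remark}
Part (b) is assertion (II), and its proof does not use (A2). Part (a) allows the curvature to tend to zero, for instance like $1/k$. \citet{epo} state the optimality conditions and count iterations from $k=1$. To match that convention, apply the theorem to the run that starts at $(E_1,\theta_1)$.
\end{remark}

For completeness, we also prove their companion theorem on the returned policy.

\begin{theorem}\label{thm:output}
Suppose that (A1) holds and that EPO with tolerance $\eta$ returns $\theta(\eta)$. Then $J(\theta(\eta))\ge J^\star$ and $g(\theta(\eta),y)\le\eta$ for all $y\in Y$. If $\{\theta:\max_{y\in Y}g(\theta,y)\le\eta_0\}$ is bounded for some $\eta_0>0$, then $J(\theta(\eta))\to J^\star$ as $\eta\to0$.
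\end{theorem}

\begin{proof}
The two inequalities follow from (A1) and the stopping rule. The points $\theta(\eta)$ with $\eta\le\eta_0$ form a bounded set. By continuity, each of their limit points as $\eta\to0$ is feasible for $P(Y)$. Thus $\limsup_{\eta\to0}J(\theta(\eta))\le J^\star$.
\end{proof}

\section{Sharpness of the Termination Condition}

We now show that Theorem~\ref{thm:main}(a) has an exact converse, which refutes (I).

\begin{theorem}\label{thm:counter}
Let $\eta>0$, and let $(\mu_k)_{k\ge0}$ be any positive sequence with finite sum. There is an SI-safe RL model with $p=6$, a linear objective $J$, convex quadratic constraints $g(\cdot,y)$ and a strictly feasible point, together with an initial set $E_0$, for which EPO has exactly one run. This run satisfies Assumption~\ref{ass} with the given constants $\mu_k$, and it is infinite.
\end{theorem}

In the construction, the iterates visit three orthogonal planes in turn. Each constraint is nearly flat towards the next plane and steep towards the previous one. It therefore cuts off the previous iterate by a fixed amount, yet is slack at the next iterate and gets deleted.

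\begin{proof}
Multiplying $J$ by a positive constant multiplies every $L_k$ by that constant. Multiplying $g$ and $\eta$ by a common positive constant leaves every $L_k$ unchanged. Neither operation changes the iterates, so we may assume that $\sum_k\mu_k=\frac14$ and $\eta=1$. Put
\[
t_k=\tfrac12+2\sum_{l\ge k}\mu_l\quad(k\ge0),\qquad t_{-1}=t_{-2}=2 .
\]
Then $1=t_0>t_1>\cdots$, with $t_k\to\frac12$ and $t_k-t_{k+1}=2\mu_k$ for $k\ge0$.

\medskip\noindent\emph{The model.}
Define the compact set
\[
Y=\{y_j:j\ge0\}\cup\bigl\{(i,\tfrac12,\tfrac12,0):i=0,1,2\bigr\},\qquad y_j=(j\bmod3,\ t_j,\ t_{j-2},\ \mu_j).
\]
Every $y=(i,t,\tau,m)\in Y$ has $\frac12\le t\le1$, $\tau\ge t$ and $0\le m\le\frac14$. Write $\theta=(x,w)\in\mathbb R^3\times\mathbb R^3$, and index the coordinates and standard basis vectors $e_i$ of $\mathbb R^3$ modulo $3$. For $y=(i,t,\tau,m)$, set
\[
z_y=\bigl(t\,e_i,\ \sqrt{1-t^2}\,e_i\bigr),\qquad
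\alpha_y=1-m-\frac{1-t^2}{\tau+t},\qquad
\beta_y=1-m+\frac{t^2}{\tau+t}.
\]
Then $z_y$ is a unit vector with nonnegative coordinates, and $\beta_y\ge\alpha_y\ge1-\frac14-\frac34=0$. Let
\begin{align*}
J(\theta)&=x_0+x_1+x_2,\\
g(\theta,y)&=J(\theta)-t+\frac m2\|\theta-z_y\|^2+\alpha_yx_{i-1}^2+\beta_yw_{i-1}^2 .
\end{align*}
The function $g$ is jointly continuous, and it is a convex quadratic in $\theta$. The origin is strictly feasible, since $g(0,y)=-t+m/2<0$. These functions come from the process with one state, actions $a\in\mathbb R^6$, reward $(1-\gamma)J(a)$, costs $(1-\gamma)g(a,y)$ and budgets $u_y=0$, in which $\pi_\theta$ always plays $a=\theta$.

\medskip\noindent\emph{Violation detection.}
For $k\ge0$ write $z_k=z_{y_k}$, so that $J(z_k)=t_k$. Let $y=(i,t,\tau,m)\in Y$. If $k\not\equiv i-1\pmod3$, the last two terms of $g$ vanish at $z_k$, and $\|z_k-z_y\|^2\le2$. Hence
\begin{equation}\label{eq:flat}
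g(z_k,y)\le t_k-t+m<1 .
\end{equation}
If $k\equiv i-1\pmod3$, then $z_k$ and $z_y$ are orthogonal, and
\[
g(z_k,y)=t_k-t+m+\alpha_yt_k^2+\beta_y(1-t_k^2)=1+\frac{(t_k-t)(\tau-t_k)}{\tau+t}.
\]
So $g(z_k,y)>1$ exactly when $k\equiv i-1\pmod 3$ and $t<t_k<\tau$. This fails at the three limit points of $Y$, where $t=\tau$. At $y=y_j$ it holds exactly when $j=k+1$. Thus $y_{k+1}$ is the one and only index that Step 1 can choose at $z_k$.

\medskip\noindent\emph{Subproblems and deletion.}
We have $g(z_k,y_k)=0$ and, for all $\theta$,
\begin{equation}\label{eq:opt}
J(\theta)\le t_k+g(\theta,y_k)-\frac{\mu_k}{2}\|\theta-z_k\|^2 .
\end{equation}
Hence $z_k$ is the unique solution of $P(\{y_k\})$. Its multiplier is $1$, because $\nabla_\theta g(z_k,y_k)=\nabla J\ne0$. Since $k+1\not\equiv k-1\pmod3$, inequality \eqref{eq:flat} gives
\[
g(z_{k+1},y_k)\le t_{k+1}-t_k+\mu_k=-\mu_k<0 .
\]
Therefore $z_{k+1}$ is also the unique solution of $P(\{y_k,y_{k+1}\})$. Its multipliers must be $0$ for the slack constraint $y_k$ and $1$ for $y_{k+1}$.

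By induction, the only run from $E_0=\{y_0\}$ has $\theta_k=z_k$ and $E_k=\{y_k\}$ for every $k$, and it never stops.

\medskip\noindent\emph{The hypotheses.}
We have just verified (A1), and (A2) holds because $\|z_k\|=1$. The Lagrangian $L_k=-J+g(\cdot,y_k)$ is a quadratic with $\nabla^2L_k\succeq\mu_kI$. So (A3) and (A4) hold with $\mathcal N(\theta_k)=\{\theta:\|\theta\|<2\}$. Finally, $0\le J^\star\le t_0$, so $J^\star$ is finite.
\end{proof}

\begin{remark}[The failing step]
The argument for (I) in \citet{epo} chooses an index $N$, depending on $\epsilon$, with $J(\theta_N)-J(\theta_{N+1})<\epsilon^3$. It then infers that $\|\theta_{N+1}-\theta_N\|^2=O(\epsilon^3)$. The implied constant involves $1/\mu_N$, which Assumption~\ref{ass} does not bound. In the example the return drops by $2\mu_N\to0$, while $\|\theta_{N+1}-\theta_N\|^2=2$ for every $N$. If (A3) is instead read with one constant for all $k$, then (I) is true and is contained in Theorem~\ref{thm:main}(a).
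\end{remark}

\begin{remark}[Larger index sets and policy classes]
The failure does not depend on $Y$ being countable. The same formulas define convex constraints on $\{0,1,2\}\times[\frac12,1]\times[\frac12,2]\times[0,\frac14]$, the origin remains strictly feasible, and the run above is still one of the possible runs.

Nor does it depend on the policies being deterministic. Let $\nu_1,\nu_2,\dots$ list the finitely supported distributions on $\mathbb R^6$ with rational atoms and weights. Let $\chi_n:\mathbb R^6\to[0,1]$ be smooth, supported in the unit ball about $(3n,0,\dots,0)$, and equal to $1$ at its center. With $\delta_\theta$ the point mass at $\theta$, put
\[
\pi_\theta=\delta_\theta+\sum_{n\ge1}\chi_n(\theta)(\nu_n-\delta_\theta).
\]
This class is weakly dense in the set of all stationary policies. The new objective and constraints are smooth in $\theta$, jointly continuous, and unchanged for $\|\theta\|<2$. By \eqref{eq:opt}, the original functions satisfy $J(a)\le t_k+g(a,y_k)$ for every action $a$. Taking expectations shows that $z_k$ still solves its subproblems. So the same infinite run satisfies Assumption~\ref{ass}.
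\end{remark}

\section{Conclusion}

The convergence analysis of EPO reduces to one estimate: iteration $k$ lowers the return by at least a fixed multiple of $\mu_k$, and the return cannot fall below $J^\star$. This gives the iteration bound of \citet{epo} with the same constant, and it gives termination whenever the curvature constants are not summable. For every summable sequence of constants, termination can fail even on a convex problem. A guarantee in that regime needs a further hypothesis on the problem or a more cautious deletion rule.

\end{document}
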